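# From Linear to Exponential Sign-Rank under Weakly Convex Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

How much negative curvature does a model need before its predictions can be much richer than those of a linear model? Consider bounded predictors on a convex domain of dimension $q$ and radius $R$, with $\rho$-weakly convex squared losses. A recent theorem bounds the sign-rank of every matrix realized at margin $\mu$ by $q+1$, provided $\rho R^2<4\mu-2\mu^2$. We show that this threshold can be raised at every margin, and that the optimal threshold is $4\mu-\mu^2/2+O(\mu^3)$. Across the same window of width $O(\mu^3)$, the largest sign-rank changes from linear to exponential in $q$. We also bound sign-rank at all larger curvatures. For fixed $\rho R^2=4\mu(1+\delta)$ with $\mu\le\delta\le1$, its logarithm grows like $\delta^2q$, up to a factor $O(\log(2/\delta))$. As a consequence, the dimension needed to approximate a family of ReLU parity networks on $d$ inputs falls from exponential to linear in $d$ across the threshold.

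## 1 Introduction

Convex losses limit what a parameterization can express, and a little negative curvature does not remove the limit. Anonymous (2026) made this quantitative for squared loss. Write $\bar\rho=\rho R^2$ for the normalized weak-convexity constant. If $\bar\rho<4\mu-2\mu^2$, a model with $q$ parameters realizes at margin $\mu$ only matrices of sign-rank at most $q+1$. For $\mu\le1/2$, a two-parameter example of sign-rank four shows that this can fail at $\bar\rho=4\mu+8\mu^2$. That work leaves open both the finite-margin threshold and the tradeoff between dimension and curvature. We ask:

> At what curvature does the linear bound fail, and what replaces it?

**Results.** Let $\Sigma(q,\bar\rho,\mu)$ be the supremum of the realizable sign-ranks. Throughout, $c$ and $C$ denote positive absolute constants. We prove the following bounds.

| Curvature | Bounds on $\Sigma$ |
|---|---|
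| $\bar\rho<4\mu-(2-c)\mu^2$, or $\bar\rho<4\mu-\frac12\mu^2-C\mu^3$ | $\Sigma\le q+1$ |
| $\bar\rho\ge4\mu-\frac12\mu^2+C\mu^3$, with $\mu$ small | $\log\Sigma\ge\mu^8(q-1)/2$ |
| $\bar\rho=4\mu(1+\delta)$, with $\mu\le\delta\le1$ | $\frac{\delta^2(q-1)}{98}\le\log\Sigma\le C\big(\delta^2q\log\frac2\delta+\log(q+1)\big)$ |
| $\bar\rho=4\mu K$, with $K\ge2$ | $\max\{\frac{49}{48},\frac K6\}^{(q-1)/2}\le\Sigma\le(q+1)(1+4\sqrt K)^q$ |

The first row is Theorem 2, the other upper bounds are Theorem 4, and the lower bounds follow from Theorem 7. The first two rows identify the optimal second-order coefficient as $-1/2$. Corollary 9 applies the bounds to ReLU networks.

**Position relative to prior work.** The setting, the convex-hull argument in Lemma 1, the use of the saddle $u^2-v^2$, and the ReLU target family come from Anonymous (2026). Earlier, Chornomaz et al. (2025, Theorem 3) obtained the bound $q+1$ for exact reductions to convex optimization. Neither paper bounds sign-rank once the positive and negative witness hulls intersect. Our upper bounds go further by using points that mix a positive witness with a negative one.

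The proofs must stay inside the parameter domain. Drori (2018) showed that smooth convex functions on a convex subset need not extend with the same constant, so global interpolation inequalities cannot be assumed.

Section 4 uses the moment bound of Welch (1974). It also reweights by a nonnegative polynomial, an idea from linear programming bounds for codes and designs (Delsarte et al., 1977; Kabatiansky & Levenshtein, 1978). The constructions use the cone decomposition of Moreau (1962) and the greedy spherical codes of Shannon (1959).

## 2 Setting and the basic inequalities

A *model* is a map $h:\Theta\times\mathcal X\to[-1,1]$, where $\Theta\subseteq\mathbb R^q$ is convex and lies in a ball of radius $R$. We require $(h_\theta(x)-y)^2+\rho|\theta|^2/2$ to be convex in $\theta$ for all $x$ and all $y\in[-1,1]$. No regularity is assumed. The model *realizes* a finite sign matrix $S$ at margin $\mu\in(0,1]$ if $S_{ij}h_{\theta_j}(x_i)\ge\mu$ for some inputs $x_i$ and witnesses $\theta_j$. The sign-rank $\operatorname{sr}(S)$ is the least rank of a real matrix with strict sign pattern $S$.

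After translating and rescaling, $\Theta$ lies in the unit ball. Put
$$\kappa=\bar\rho/2,\qquad m=2\mu-\mu^2,\qquad \Delta=\kappa-m.$$
Call a function $h:\Theta\to[-1,1]$ *$\kappa$-admissible* if both
$$A=(1-h)^2+\kappa|\theta|^2,\qquad B=(1+h)^2+\kappa|\theta|^2$$
are convex. Note that
$$A+B=2+2h^2+2\kappa|\theta|^2. \tag{1}$$
Up to a constant, each squared loss is a convex combination of the losses for $y=\pm1$. A model is therefore the same as a family of $\kappa$-admissible functions on one domain, indexed by the input.

A *$\mu$-crossing* of $h$ consists of finite sets $P\subseteq\{h\ge\mu\}$ and $N\subseteq\{h\le-\mu\}$, together with a point $z\in\operatorname{conv}P\cap\operatorname{conv}N$.

**Lemma 1 (Hull inequalities).**

(a) *If no function of a model has a $\mu$-crossing, every matrix realized at margin $\mu$ has sign-rank at most $q+1$.*

(b) *For a $\mu$-crossing of a $\kappa$-admissible function, $A\le1+\Delta$ on $\operatorname{conv}P$ and $B\le1+\Delta$ on $\operatorname{conv}N$. If random points $p\in P$ and $n\in N$ both have mean $z$, then*
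$$2\kappa|z|^2+\sum_{x\in\{p,n\}}\mathbb E\big[(|h(x)|-\mu)^2+\kappa(1-|x|^2)\big]\le2\Delta. \tag{2}$$
*In particular, a crossing requires $\Delta\ge0$.*

(c) *If $h$ is $\kappa$-admissible and $|h|\le t$ on a finite set, then $|h|\le t+\kappa/2$ on its convex hull.*

*Proof.* (a) In each row, the two witness hulls are compact and disjoint, so an affine function separates them strictly. The values of these functions at the witnesses form a matrix of rank at most $q+1$.

(b) For $\mu\le t\le1$ we have $(1-t)^2\le(1-\mu)^2-(t-\mu)^2$. Hence
$$A(p)\le1+\Delta-(|h(p)|-\mu)^2-\kappa(1-|p|^2),$$
and likewise for $B(n)$. Apply convexity, and use (1) at $z$.

(c) On the hull, $(1+|h|)^2\le\max\{A,B\}\le(1+t)^2+\kappa$. ∎

Parts (a) and (b) contain the theorem of Anonymous (2026).

## 3 A second-order margin–curvature bound

**Theorem 2 (An improved threshold).** *There are absolute constants $c,C>0$ such that, for every $q$ and every $0<\mu\le1$,*
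$$\boxed{\ \bar\rho<4\mu-\min\Big\{(2-c)\mu^2,\ \tfrac12\mu^2+C\mu^3\Big\}\quad\Longrightarrow\quad\Sigma(q,\bar\rho,\mu)\le q+1.\ }$$

The main step is the following estimate.

**Proposition 3 (The margin of a crossing).** *There are absolute constants $\kappa_0,C>0$ such that, if $0<\kappa\le\kappa_0$ and a $\kappa$-admissible function has a $\mu$-crossing, then*
$$\mu\le\frac\kappa2+\frac{\kappa^2}{32}+C\kappa^3. \tag{3}$$

We integrate along the segment joining a random negative witness to a random positive one. This expresses the margin as a main term, minus a nonnegative slack, plus a nonlinear correction. The slack then controls the error made in evaluating the correction.

*Proof.* All implied constants are absolute. We may assume $\mu>\kappa/2$. Lemma 1 gives $\mu\le m\le\kappa$, and therefore $\frac12<\mu/\kappa\le\frac12+\frac\kappa2$.

*Step 1: reduction to a small smooth function.* On a closed segment, the convex functions $A$ and $B$ are upper semicontinuous. Thus $h$ and $-h$ are both upper semicontinuous, and $h$ is continuous on segments. Also $|h(z)|<\mu$, because
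$$(1\pm h(z))^2\le(1-\mu)^2+\kappa<(1+\mu)^2.$$
Move each witness toward $z$ until its value is exactly $\pm\mu$. Both hulls still contain $z$. By Lemma 1(c), $|h|\le3\kappa/2$ on $D=\operatorname{conv}(P\cup N)$.

Work in the affine hull of $D$. In the interior of $D$, the functions $(1\pm h)^2$ are semiconvex, locally Lipschitz, and bounded away from zero. Their square roots are therefore locally semiconvex. A function that is locally semiconvex and locally semiconcave is $C^{1,1}_{\rm loc}$ (Cannarsa & Sinestrari, 2004, Section 3.3). So $h\in C^{1,1}_{\rm loc}$, and almost everywhere
$$-\frac{\kappa I+\nabla h\nabla h^\top}{1+h}\preceq\nabla^2h\preceq\frac{\kappa I+\nabla h\nabla h^\top}{1-h}.$$
The outer expressions are continuous. Mollification therefore preserves these inequalities on compact subsets, at the cost of an arbitrarily small increase in $\kappa$.

Shrink the crossing slightly toward an interior point of $D$, and mollify. The witness values change arbitrarily little. It thus suffices to bound $\min_{P\cup N}|h|$ by the right side of (3) when $h$ is smooth near $D$, $|h|\le2\kappa$, and
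$$|h/\kappa-\tfrac12|\le\kappa\ \text{ on }P,\qquad |h/\kappa+\tfrac12|\le\kappa\ \text{ on }N. \tag{4}$$

*Step 2: a random triangle.* Draw $p\in P$ and $n\in N$ independently, each with mean $z$. Toss an independent fair coin and, on heads, replace $(h,p,n)$ by $(-h,n,p)$. On the triangle $\{w=(u,v):u,v\ge0,\ u+v\le1\}$ define
$$f(u,v)=\kappa^{-1}h\big(z+u(p-z)+v(n-z)\big).$$
The random functions $f(u,v)$ and $-f(v,u)$ have the same law. Let $\Gamma$ be the Gram matrix of $p-z$ and $n-z$. Admissibility says that
$$a=-f+\tfrac\kappa2f^2+\tfrac12w^\top\Gamma w,\qquad b=f+\tfrac\kappa2f^2+\tfrac12w^\top\Gamma w$$
are convex.

These convex functions are uniformly bounded, so their gradients at the centroid are bounded. The same holds for $f=(b-a)/2$. Convexity also gives $|\nabla^2f|\le C(1+\kappa|\nabla f|^2)$. For small $\kappa_0$, integration along segments from the centroid bounds $\nabla f$ and $\nabla^2f$ on the whole triangle. Consequently
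$$\nabla^2a=\Gamma-\nabla^2f+O(\kappa),\qquad\nabla^2b=\Gamma+\nabla^2f+O(\kappa). \tag{5}$$

Put $\vartheta=\mathbb E(1-|p|^2)+|z|^2\ge0$. From independence, the coin symmetry, and $\Gamma_{11}-1=-(1-|p|^2)-2\langle p,z\rangle+|z|^2$, we obtain
$$\mathbb E\Gamma_{12}=0,\qquad\mathbb E\Gamma_{ii}=1-\vartheta,\qquad\mathbb E(\Gamma_{ii}-1)^2\le C\vartheta. \tag{6}$$
Let $\mathcal F$ be generated by $p$ and the coin. The function $b(\cdot,0)$ is $\mathcal F$-measurable. Given $\mathcal F$, the derivative $b_v(u,0)$ is linear in $n-z$. Hence
$$\mathbb E[b_v(u,0)\mid\mathcal F]=0. \tag{7}$$

*Step 3: an identity along the edge.* From now on $v=1-u$, and functions are evaluated at $(u,1-u)$ unless other arguments are shown. Define the nonnegative quantities
$$\sigma=a_{uu}+b_{vv},\qquad\tau=\int_0^{1-u}b_{vv}(u,t)\,dt,\qquad\mathcal S=\frac\vartheta2+\int_{1/2}^1\mathbb E[v\sigma+2\tau]\,du.$$
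By (7), $\mathbb Eb_v=\mathbb E\tau$.

Let $\Lambda(u)=f+v(f_u+f_v)$. Then $\Lambda(1)=f(1,0)$, and symmetry gives $\mathbb E\Lambda(1/2)=0$. Differentiation along the edge gives
$$\Lambda'=v(f_{uu}-f_{vv})-2f_v.$$
The definitions of $a$ and $b$ give the exact identities
$$f_{uu}-f_{vv}=\operatorname{tr}\Gamma-\sigma+\kappa\big(|\nabla f|^2+f(f_{uu}+f_{vv})\big),$$
$$f_v=b_v-u\Gamma_{12}-v\Gamma_{22}-\kappa ff_v.$$
Integrate $\Lambda'$, take expectations, and use (6) and $\int_{1/2}^1v\,du=1/8$. The result is
$$\mathbb Ef(1,0)=\frac12-\mathcal S+\kappa\int_{1/2}^1\mathbb EJ\,du, \tag{8}$$
where $J=v\big(|\nabla f|^2+f(f_{uu}+f_{vv})\big)+2ff_v$.

For the saddle $f^0=(u^2-v^2)/2$, this expression equals $2v^3$, whose integral is $1/32$. Writing $e=f-f^0$, we have
$$|J-2v^3|\le C\big(|e|+|\nabla e|+v|\nabla^2e|\big). \tag{9}$$

*Step 4: the slack controls $e$.* Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\omega=\sqrt{\mathcal S}+\kappa$. The Hessians of $a$ and $b$ are bounded and positive semidefinite. So, throughout the triangle,
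$$a_{uv}^2\le Ca_{uu},\qquad b_{uv}^2\le Cb_{vv}. \tag{10}$$
By (5), both $\Gamma_{12}$ and $f_{uv}$ are $O(\sqrt\sigma+\kappa)$. The same bound holds for $f_{uu}-\Gamma_{11}$ and $f_{vv}+\Gamma_{22}$. Square these bounds, multiply by $v$, and integrate over $[1/2,1]$. With (6), and symmetry for the other half of the edge, this gives
$$\|\Gamma-I\|\le C\omega,\qquad\int_0^1\min(u,v)\,\|\nabla^2e\|^2\,du\le C\omega^2. \tag{11}$$

Let $\xi=(\xi_1,\xi_2)=\nabla e(\frac12,\frac12)$. By Cauchy–Schwarz along the edge,
$$\|\nabla e-\xi\|\le C\omega\sqrt{\log\frac1{2\min(u,v)}}. \tag{12}$$
The right side is integrable in $u$. The derivative of $e$ along the edge is $e_u-e_v$, and both endpoint values of $e$ are $O(\kappa)$ by (4). Integrating over the whole edge, and then over parts of it, yields
$$\|\xi_1-\xi_2\|\le C\omega,\qquad\sup_u\|e\|\le C\omega. \tag{13}$$

It remains to bound $\xi$ itself. Choose $u\in[1/2,3/4]$ with $\mathbb E\tau\le2\mathcal S$. By (11) and (12), at this point of the edge
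$$\|b_u-2u-\xi_1\|+\|b_v-\xi_2\|\le C\omega.$$
Moving vertically to $(u,0)$ changes $\nabla b$ by $O(\sqrt\tau)$, by (10) and the boundedness of $\tau$. Thus $X=b_u(u,0)-2u$ and $Y=b_v(u,0)$ satisfy
$$\|X-\xi_1\|+\|Y-\xi_2\|\le C\omega.$$
Since $X$ is $\mathcal F$-measurable, (7) gives $\mathbb EXY=0$. Therefore
$$\|X\|^2+\|Y\|^2=\|X-Y\|^2\le C\omega^2$$
by (13), and so $\|\xi\|\le C\omega$.

*Step 5: conclusion.* By Step 4, the expected integral of the right side of (9) is $O(\omega)$. Equation (8) gives
$$\mathbb Ef(1,0)\le\frac12+\frac\kappa{32}-\mathcal S+C\kappa(\sqrt{\mathcal S}+\kappa)\le\frac12+\frac\kappa{32}+C'\kappa^2.$$
Since $\kappa f(1,0)\ge\min_{P\cup N}|h|$, this proves (3). ∎

*Proof of Theorem 2.* By Lemma 1(a), it suffices to bound $\bar\rho$ from below when a $\mu$-crossing exists.

We first show that $\Delta\ge c\mu^2$. For small $\kappa$, (3) implies $m\le\kappa-\frac3{16}\kappa^2+O(\kappa^3)$. Hence there is an absolute $\kappa_1\in(0,1)$ such that
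$$\kappa\le\kappa_1\quad\Longrightarrow\quad\Delta\ge\kappa^2/8\ge\mu^2/8. \tag{14}$$
If $\kappa>2$, then $\Delta>1$.

Suppose that $\kappa_1<\kappa\le2$, and put $t=\sqrt{\kappa_1/\kappa}$. Contract the domain and the witnesses toward $z$ by the factor $t$. The normalized curvature parameter becomes $\kappa t^2=\kappa_1$. By weak convexity and the bound $\kappa|z|^2\le\Delta$ from (2),
$$\begin{aligned}\big(1-h(z+t(p-z))\big)^2&\le(1-t)(1+\Delta)+t(1-m)+\kappa t(1-t)(1+|z|)^2\\&\le1-\kappa_1+\Delta+\tfrac34\kappa|z|\\&\le1-\kappa_1+3\sqrt\Delta.\end{aligned}$$
The negative witnesses satisfy the corresponding bound. If $3\sqrt\Delta<\kappa_1^2/8$, the contracted witnesses form a crossing that contradicts (14). So $\Delta$ is at least an absolute constant in this range. In every case, $\bar\rho=2m+2\Delta\ge4\mu-(2-c)\mu^2$.

Next let $\mu\le\kappa_0/2$. Either $\kappa\ge2\mu$, or (3) gives $\mu\le\kappa/2+\mu^2/8+O(\mu^3)$. Both alternatives imply $\bar\rho\ge4\mu-\mu^2/2-C\mu^3$. For $\mu>\kappa_0/2$, the same inequality follows from $\Delta\ge0$ after enlarging $C$. ∎

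## 4 A representation bound beyond the threshold

At larger curvature the witness hulls may intersect. The witnesses can still be separated after a nonlinear lift of controlled dimension.

**Theorem 4 (Sign-rank at larger curvature).** *Let $K=\bar\rho/(4\mu)\ge1$. Then*
$$\Sigma(q,\bar\rho,\mu)\le(q+1)(1+4\sqrt K)^q. \tag{15}$$
*If $K=1+\delta$ with $\mu\le\delta\le1$, then*
$$\boxed{\ \log\Sigma(q,\bar\rho,\mu)\le C\Big(\delta^2q\log\frac2\delta+\log(q+1)\Big).\ } \tag{16}$$

Since $\Sigma$ is nondecreasing in $\bar\rho$, these bounds cover every curvature. The proof of (16) uses correlated witnesses. For $x$ in the unit ball, let $\hat x=(x,\sqrt{1-|x|^2})$, a unit vector in $\mathbb R^{q+1}$.

**Lemma 5 (Coupled witnesses have small correlation).** *Let $h$ be $\kappa$-admissible, where $\kappa=2\mu(1+\delta)$ and $\mu\le\delta\le1$. Let $P\subseteq\{h\ge\mu\}$ and $N\subseteq\{h\le-\mu\}$ be finite. Suppose a random pair $(p,n)\in P\times N$ satisfies*
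$$\mathbb Ep=\mathbb En,\qquad\mathbb E[n\mid p]\in\operatorname{conv}P,\qquad\mathbb E[p\mid n]\in\operatorname{conv}N.$$
*Then $\mathbb E\langle\hat p,\hat n\rangle<33\delta$.*

*Proof.* Put $x=(p+n)/2$, $y=\mathbb E[x\mid p]$ and $y'=\mathbb E[x\mid n]$. Then $y\in\operatorname{conv}P$ and $y'\in\operatorname{conv}N$. Jensen's inequality, (1) and Lemma 1(b) give
$$\mathbb EB(x)\ge\mathbb EB(y)\ge1-\Delta+2\kappa\,\mathbb E|y|^2,$$
$$\mathbb EA(x)\ge\mathbb EA(y')\ge1-\Delta+2\kappa\,\mathbb E|y'|^2.$$
Expanding the squares shows that $\mathbb E(|y|^2+|y'|^2-|x|^2)\ge\frac12\mathbb E\langle p,n\rangle$. Adding the two inequalities and using (1) at $x$, we get
$$\tfrac\kappa2\,\mathbb E\langle p,n\rangle\le\Delta+\mathbb Eh(x)^2.$$
By Lemma 1(c) and (2),
$$\mathbb Eh(x)^2\le2(\mu+\kappa/2)^2+4\Delta\le2\kappa^2+4\Delta.$$
Again by (2), the last coordinates contribute at most $\Delta/\kappa$ to $\mathbb E\langle\hat p,\hat n\rangle$. Hence $\mathbb E\langle\hat p,\hat n\rangle\le11\Delta/\kappa+4\kappa$. Finally, $\Delta/\kappa\le3\delta/2$ and $\kappa\le4\delta$. ∎

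*Proof of Theorem 4.* Cover the unit ball by at most $(1+2/t)^q$ balls of radius $t=1/(2\sqrt K)$, and partition the columns accordingly. Since $\kappa t^2=\mu/2<m$, each block has sign-rank at most $q+1$ by Lemma 1. Sign-rank is subadditive over column blocks, which proves (15). This also proves (16) when $\delta>1/160$.

Assume $\delta\le1/160$, and put $k=\lceil24000\,\delta^2q\rceil$. We claim that the positive and negative witnesses $P,N$ of each row are strictly separated by a polynomial in $\hat\theta$ of degree at most $2k+1$.

Suppose not. Then the convex hulls of their monomial vectors intersect. So there are probability measures $\nu_P$ on $P$ and $\nu_N$ on $N$ under which $\hat\theta$ has the same moments through degree $2k+1$. Under the product measure, put $w=\langle\hat p,\hat n\rangle$ and $M_j=\mathbb Ew^j$. For $j\le2k+1$,
$$M_j=|\mathbb E\hat p^{\otimes j}|^2\ge0.$$
The operator $\mathbb E[\hat p^{\otimes k}(\hat p^{\otimes k})^\top]$ is positive semidefinite, has trace one, and has rank at most $\binom{q+k}k$. Its squared Frobenius norm is $M_{2k}$. This gives Welch's bound $M_{2k}\ge\binom{q+k}k^{-1}$. Put $\zeta=(M_{2k}/M_{2k-2})^{1/2}$. By Hölder's inequality,
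$$\zeta^2\ge M_{2k}^{1/k}\ge\frac{k}{\mathrm e\,(q+k)}. \tag{17}$$

Reweight the product measure by $W=w^{2k-2}(w+\zeta)^2\ge0$. We have
$$\mathbb EW=2M_{2k}+2\zeta M_{2k-1}>0,$$
$$\mathbb E[wW]=M_{2k+1}+2\zeta M_{2k}+\zeta^2M_{2k-1}\ge\tfrac\zeta2\,\mathbb EW.$$
So $w$ has mean at least $\zeta/2$ under the reweighted law.

This law satisfies the hypotheses of Lemma 5. For fixed $p$, both $W$ and $nW$ have degree at most $2k+1$ in $\hat n$. The conditional mean $\int nW\,d\nu_N/\int W\,d\nu_N$ is therefore unchanged when $\nu_N$ is replaced by $\nu_P$, and so it lies in $\operatorname{conv}P$. The other conditional mean is handled in the same way. The same replacement, together with the symmetry of $W$, shows that $p$ and $n$ have equal means.

Lemma 5 gives $\zeta<66\delta$. By (17), $k/(q+k)<12000\,\delta^2\le1/2$, so $k<24000\,\delta^2q$. This contradiction proves the claim.

With $j=2k+1$, the sign-rank is at most the number $\binom{q+1+j}j$ of monomials. Since $\delta^2(q+1)\le j\le48000\,\delta^2q+3$,
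$$\log\binom{q+1+j}j\le j\log\Big(\mathrm e\Big(1+\frac{q+1}j\Big)\Big)\le48000\,\delta^2q\log\big(\mathrm e(1+\delta^{-2})\big)+3\log\big(\mathrm e(q+2)\big).$$
This is (16). ∎

## 5 The optimal second-order constant and exponential growth

An *$\alpha$-code* is a set of unit vectors with pairwise inner products at most $\alpha$, where $0<\alpha<1$. A cap $\{x:\langle x,x_0\rangle>\alpha\}$ has normalized measure at most $(1-\alpha^2)^{(q-1)/2}$. A maximal $\alpha$-code in $\mathbb R^q$ therefore has at least $(1-\alpha^2)^{-(q-1)/2}$ points (Shannon, 1959). The next lemma reduces every labeling of a code to a problem in the plane.

**Lemma 6 (Two convex coordinates).** *For any assignment of signs to an $\alpha$-code, there are nonnegative, convex, positively homogeneous functions $U,V$ on $\mathbb R^q$ such that*
$$U^2+V^2=|\theta|^2,\qquad|U^2-V^2|\le\frac{1-\alpha}{1+\alpha}|\theta|^2.$$
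*Moreover, $(U,V)$ equals $(1,\sqrt\alpha)/\sqrt{1+\alpha}$ at positive code points and $(\sqrt\alpha,1)/\sqrt{1+\alpha}$ at negative ones.*

*Proof.* In $\mathbb R^q\times\mathbb R$, let $\mathcal L=\{(x,y):y\ge\sqrt\alpha|x|\}$. The polar cone of $-\mathcal L$ is $\{y\ge|x|/\sqrt\alpha\}$, which lies in $\mathcal L$. Let $\mathcal C$ be the closed convex cone generated by this polar cone and the vectors $(x,\sqrt\alpha)$, for positive code points $x$. Then $\mathcal C\subseteq\mathcal L$ and $\mathcal C^\circ\subseteq-\mathcal L$. The code condition gives $(x,-\sqrt\alpha)\in\mathcal C^\circ$ for each negative code point $x$. Define
$$U(\theta)=\operatorname{dist}\big((\theta,0),\mathcal C^\circ\big),\qquad V(\theta)=\operatorname{dist}\big((\theta,0),\mathcal C\big).$$
By Moreau's theorem, every vector is the orthogonal sum of its projections onto $\mathcal C$ and $\mathcal C^\circ$. Thus $U^2+V^2=|\theta|^2$.

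Both $U^2$ and $V^2$ are at least $\alpha|\theta|^2/(1+\alpha)$, the squared distance from $(\theta,0)$ to $\pm\mathcal L$. This gives the bound on $|U^2-V^2|$. At a positive code point $x$, the ray through $(x,\sqrt\alpha)$ attains this distance for $V$. At a negative code point, the ray through $(x,-\sqrt\alpha)$ attains it for $U$. ∎

**Theorem 7 (Shattering a code).** *Assume one of the following.*

(i) *$0<\mu\le1$, $0<\alpha<1$, and $\bar\rho\ge(4\mu+2\mu^2)\dfrac{1+\alpha}{1-\alpha}$.*

(ii) *$\mu$ is below a small absolute constant, $\alpha=\mu^4$, and $\bar\rho\ge4\mu-\frac12\mu^2+C\mu^3$ for a large absolute $C$.*

*For every $\alpha$-code of size $L$ in $\mathbb R^q$, some $q$-parameter model of curvature $\bar\rho$ realizes every prediction vector in $\{-\mu,\mu\}^L$ on $L$ fixed witnesses. In particular,*
$$\Sigma(q,\bar\rho,\mu)\ge(1-\alpha^2)^{-(q-1)/2}. \tag{18}$$

*Proof.* Admissibility persists when $\kappa$ increases, so it is enough to treat the smallest curvature in each case.

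We construct a planar function $H$ that is even in each variable and satisfies $H(v,u)=-H(u,v)$. We require that both $(1\pm H)^2+\kappa(u^2+v^2)$ be convex. These two functions are then nondecreasing in each variable on the positive quadrant, so their compositions with $(U,V)$ are convex. Since $U^2+V^2=|\theta|^2$, the function $h=H(U,V)$ is $\kappa$-admissible on any convex domain where it is defined and bounded by one. We use one such function for each labeling of the code.

*Case (i).* Put $\kappa=(2\mu+\mu^2)(1+\alpha)/(1-\alpha)$ and
$$H_0(u,v)=\operatorname{sgn}(u^2-v^2)\Big(\sqrt{1+\kappa|u^2-v^2|}-1\Big).$$
This function is $C^1$. Where $|v|<|u|$, write $F=1+\kappa(u^2-v^2)\ge1$. There the two functions to be checked are
$$1+2\kappa u^2\qquad\text{and}\qquad5+2\kappa u^2-4\sqrt F.$$
Their Hessians are positive semidefinite, because
$$\nabla^2\sqrt F\preceq\frac{\nabla^2F}{2\sqrt F}\preceq\operatorname{diag}(\kappa,0).$$
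The other sectors follow by symmetry. A $C^1$ function that is smooth with positive semidefinite Hessian off finitely many lines is convex.

Take $\Theta$ to be the unit ball. By Lemma 6, $h=H_0(U,V)$ satisfies $|h|\le\mu$ on $\Theta$ and takes the prescribed values $\pm\mu$ on the code.

*Case (ii).* Here $H$ is needed only on the square $|u|+|v|\le1$, which leaves room to increase $|H|$ near the corners. Let $\beta(u)=u^2$ on $[0,1/2]$, and write
$$s(u,v)=\sqrt{1+\kappa\big(2\beta(u)-u^2-v^2\big)}.$$
Continue $\beta$ as a $C^1$ function to $[1/2,1]$ by solving
$$\beta''=\frac{2}{2-s(u,1-u)}\left(1+\frac{\kappa(\beta'-u)^2}{1+\kappa(2\beta-u^2)}\right). \tag{19}$$
At $\kappa=0$ the solution is $u^2$. For small $\kappa$, the solution therefore exists on the whole interval, depends smoothly on $\kappa$, and has $\beta''>0$.

Set $H=s-1$ on the part of the square where $|v|\le u$, and extend it by the symmetries. It agrees with $H_0$ on $[-\frac12,\frac12]^2$. It is $C^1$, and $H$ and $\nabla H$ are $O(\kappa)$.

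Convexity needs checking only where $u>1/2$ and $|v|\le1-u$. Let $A,B$ be the functions of Section 2 formed from $H$. In this region $B=1+2\kappa\beta(u)$, which is convex. Also
$$s\,\nabla^2A+(2-s)\nabla^2B=4\big(\kappa I+\nabla H\nabla H^\top\big),\qquad\nabla H=\frac\kappa s(\beta'-u,\,-v).$$
Taking a Schur complement, $\nabla^2A\succeq0$ is equivalent to
$$\beta''\le\frac2{2-s}\left(1+\frac{H_u^2}{\kappa+H_v^2}\right)=\frac2{2-s(u,v)}\left(1+\frac{\kappa(\beta'-u)^2}{1+\kappa(2\beta-u^2)}\right).$$
This follows from (19), since $s(u,1-u)\le s(u,v)<2$.

Expanding (19) gives $\beta''=2+\kappa(2u^2+2u-1)+O(\kappa^2)$. Since
$$\int_{1/2}^1(1-u)(2u^2+2u-1)\,du=\frac5{32},$$
we obtain $\beta(1)=1+\frac5{32}\kappa+O(\kappa^2)$. Hence
$$H(1,0)=\sqrt{1+\kappa+\tfrac5{16}\kappa^2+O(\kappa^3)}-1=\frac\kappa2+\frac{\kappa^2}{32}+O(\kappa^3),$$
which matches (3).

Take $\kappa=2\mu-\mu^2/4+C\mu^3/2$. Scale the code by $\lambda=\sqrt{1+\alpha}/(1+\sqrt\alpha)\le1$, and let $\Theta$ be its convex hull. For every labeling, $U+V=1$ at the scaled code points, so $U+V\le1$ on $\Theta$. The predictions at these points have the prescribed signs and the common magnitude
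$$H\Big(\frac1{1+\mu^2},\frac{\mu^2}{1+\mu^2}\Big)=H(1,0)+O(\mu^3).$$
This is at least $\mu$ when $C$ is large and $\mu$ is small. Decrease $\lambda$ until the magnitude is exactly $\mu$. Neither $\lambda$ nor $\Theta$ depends on the labeling.

Finally, the matrix of all sign vectors on $L$ columns has sign-rank $L$. A real matrix with these signs has no nonzero kernel vector, because some row agrees in sign with all nonzero coordinates of that vector. This proves (18). ∎

Let $r_*(\mu)$ be the infimum of the curvatures $\bar\rho$ for which $\Sigma(q,\bar\rho,\mu)>q+1$ for some $q$. Anonymous (2026) proved $4\mu-2\mu^2\le r_*(\mu)\le4\mu+8\mu^2$ for $\mu\le1/2$.

**Corollary 8 (The threshold and the growth rates).** *For all $0<\mu\le1$,*
$$4\mu-(2-c)\mu^2\le r_*(\mu)\le4\mu+2\mu^2,$$
*and as $\mu\downarrow0$,*
$$\boxed{\ r_*(\mu)=4\mu-\tfrac12\mu^2+O(\mu^3).\ }$$
*All the lower bounds in the table of Section 1 hold.*

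*Proof.* Theorem 2 gives the lower bounds on $r_*$. For fixed $\alpha$, the right side of (18) exceeds $q+1$ when $q$ is large. Case (ii), and case (i) with $\alpha\downarrow0$, therefore give the upper bounds. Case (ii) also gives the second row of the table.

For the third row, case (i) applies with $\alpha=\delta/7$, since
$$\frac{1+\alpha}{1-\alpha}\le\frac{1+\delta}{1+\delta/2}\le\frac{1+\delta}{1+\mu/2}.$$
For the fourth, put $K'=2K/3\ge4/3$ and $\alpha=(K'-1)/(K'+1)$. Case (i) applies, and $(1-\alpha^2)^{-1}=(K'+1)^2/(4K')\ge\max\{49/48,K/6\}$. ∎

## 6 The separation from compact ReLU representations

Anonymous (2026, Lemma 4) constructs ReLU networks $g_Z:[-1,1]^d\to[-\frac12,\frac12]$, one for each $Z\subseteq[d]$. Each has $O(d)$ nodes and equals $\frac12\prod_{j\in Z}x_j$ on Boolean inputs. That paper gives no low-dimensional, low-curvature model for the whole family. We obtain one just above the threshold.

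Let $Q(d)$ be the least dimension of a model of curvature $\bar\rho$ that approximates every $g_Z$ uniformly within $1/2-\mu$.

**Corollary 9 (From exponential to linear dimension).** *Let $\mu>0$ be sufficiently small.*

(a) *If $\bar\rho<4\mu-\frac12\mu^2-C\mu^3$, then $Q(d)\ge2^{d/2}-1$.*

(b) *If $\bar\rho\ge4\mu-\frac12\mu^2+C\mu^3$, then $Q(d)=O(d/\mu^8)$.*

(c) *If $\bar\rho=4\mu(1+\delta)$ with $\mu\le\delta\le1$, then for $d$ large in terms of $\delta$,*
$$\frac{c\,d}{\delta^2\log(2/\delta)}\le Q(d)\le\frac{C\,d}{\delta^2}.$$

*Proof.* An approximating model realizes the $2^d\times2^d$ Walsh–Hadamard matrix at margin $\mu$. This matrix has sign-rank at least $2^{d/2}$ (Forster, 2002). Theorems 2 and 4 give the lower bounds.

For the upper bounds, apply Theorem 7 with $\alpha=\mu^4$ or $\alpha=\delta/7$ to a code of size $2^d$ in dimension $O(d/\alpha^2)$. Assign to the input $x$ the function with prediction vector $(\mu\operatorname{sgn}g_Z(x))_Z$, taking $\operatorname{sgn}0=1$. Its error is at most $\max\{\mu,1/2-\mu\}=1/2-\mu$. ∎

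## 7 Scope and conclusion

The upper bounds use exactly the hypotheses of Anonymous (2026): bounded outputs, one convex domain, and weakly convex squared losses. The constructions concern dimension only. They need not be continuous in the input or efficient to evaluate.

Two gaps remain. We determine $r_*(\mu)$ through second order, but not exactly at a fixed margin, and we have not computed the constants in Theorem 2. In addition, the exponents in the third row of the table differ by a factor $\log(2/\delta)$. The same factor separates the greedy bound for spherical codes from the Kabatiansky–Levenshtein bound. By Theorem 7, removing it from (16) would remove it for codes as well.

At small margins, the restriction to linear sign-rank persists up to curvature $4\mu-\mu^2/2$, within an error $O(\mu^3)$. Just above that window, a model with $q$ parameters can realize every sign pattern on exponentially many witnesses.
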